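# On the number of multipliers in sufficient second order optimality conditions for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The second order sufficient criterion for an unconstrained multiobjective problem amounts to a rule whose multiplier may change with the direction. We determine how many different multipliers the rule can require. With $\ell\ge3$ objectives and no restriction on the number of variables, the worst case is exactly the largest number of facets of a polytope with $\ell$ vertices. This number is $3,4,6,9,14,20,\dots$ and has order $\varphi^\ell/\sqrt\ell$, where $\varphi$ is the golden ratio. Every growth rate below $\varphi$ is already reached with a number of variables proportional to $\ell$. The same exact count holds for single-objective programs with $\ell\ge3$ active inequalities under the Mangasarian–Fromovitz condition.

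**Keywords** Sufficient optimality criteria · Direction-dependent multipliers · Quadratic maps · Cyclic polytopes

**Mathematics Subject classification** 90C29 · 90C46 · 52B05

## 1 Introduction

This paper counts the multipliers that are needed to recognize, through second derivatives, a local vector minimum point of the program

$$\min_{\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^\ell$ is twice continuously differentiable. By this we mean a point $\bar x$ such that no nearby $x$ satisfies $f(x)\le f(\bar x)$ componentwise and $f(x)\ne f(\bar x)$.

Following Bigi (2006), let $D_\le(f,\bar x)$ be the cone of the descent directions, i.e. of the vectors $d$ with $\nabla f_k(\bar x)\cdot d\le0$ for all $k$. Let $K(\bar x,d)$ collect the indexes for which equality holds. Theorem 4 of that paper shows that $\bar x$ is a local vector minimum point if

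$$\max_{k\in K(\bar x,d)}\,[\nabla f_k(\bar x)\cdot w+\nabla^2f_k(\bar x)(d,d)]>0 \tag{2}$$

for all nonzero $d\in D_\le(f,\bar x)$ and all $w$ orthogonal to $d$. Set

$$\Theta:=\Big\{\theta\in\mathbb R^\ell_+ : \sum_k\theta_k=1,\ \sum_k\theta_k\nabla f_k(\bar x)=0\Big\},\qquad H(d):=\big(\nabla^2f_k(\bar x)(d,d)\big)_{k=1}^\ell .$$

The proof of that theorem derives from (2) the following multipliers rule:

$$\text{for each nonzero } d\in D_\le(f,\bar x)\text{ there is }\theta\in\Theta\text{ with }\theta\cdot H(d)>0. \tag{3}$$

Conversely, (3) gives back (2): each $\theta\in\Theta$ vanishes outside $K(\bar x,d)$, so $\theta\cdot H(d)$ is an average of the terms in (2).

Bigi compares (2) with a stronger criterion that treats gradients and Hessians separately, namely conditions (14) and (15) of his paper. Under that criterion any single element of $\Theta$ serves all directions in (3). It is natural to ask how far (2) can be from this situation.

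**Definition 1** *Suppose that (3) holds. A set $S\subseteq\Theta$ is a certificate if the multiplier in (3) can always be chosen in $S$. We denote by $\nu(f,\bar x)$ the least cardinality of a certificate, and by $N(\ell)$ the supremum of $\nu(f,\bar x)$ over all problems with $\ell$ objectives that satisfy (3).*

The dependence of multipliers on the direction is classical (see Ben-Tal 1980 and, for vector problems, Wang 1991). Later work has concentrated on whether one multiplier is enough. Positive answers come from the lemma of Yuan (1990) on two quadratic forms, from its extensions (Baccari and Trad 2004; Haeser 2017), and from rank assumptions (see Behling et al. 2018; Andreani et al. 2026). Negative answers come from examples of Arutyunov and of Anitescu (2000). A version with three quadratic forms is Example 3.1 in the extended version of Behling et al. (2018). The same idea gives $N(\ell)\ge\ell$.

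*Example 1* Take $n=2$, $\ell\ge3$, $\alpha_k=2\pi k/\ell$ and

$$f_k(x)=\tfrac12\big[(x_1^2-x_2^2)\cos\alpha_k+2x_1x_2\sin\alpha_k-c\,\|x\|^2\big],\qquad \cos\frac{\pi}{\ell-1}<c<\cos\frac\pi\ell .$$

All gradients vanish at $\bar x=0$. For $d=(\cos\beta,\sin\beta)$ we have $H_k(d)=\cos(2\beta-\alpha_k)-c$, so the $\ell$ vertices of $\Theta$ form a certificate. For a fixed $\theta$, the angles $2\beta$ with $\theta\cdot H(d)\ge0$ lie in an arc of length $2\arccos c<2\pi/(\ell-1)$. Hence $\nu(f,0)=\ell$.

We know of no published determination of how many multipliers may be needed when one is not enough. We prove that, for $\ell\ge3$, $N(\ell)$ is the largest number of facets of a polytope with $\ell$ vertices:

| $\ell$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $N(\ell)$ | 3 | 4 | 6 | 9 | 14 | 20 | 30 | 50 | 4290 |

The upper bound is a direct consequence of the upper bound theorem for polytopes. The work lies in showing that it is attained, since the values of $H$ on different directions cannot be prescribed independently. Section 2 provides the tools and Section 3 the construction. The last two sections deal with the number of variables and with constraints.

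## 2 Bounds on the size of certificates

For $1\le p\le\ell-1$, let $U(\ell,p)$ be the number of facets of the cyclic polytope of dimension $p$ with $\ell$ vertices:

$$U(\ell,2j)=\frac{\ell}{\ell-j}\binom{\ell-j}{j},\qquad U(\ell,2j+1)=2\binom{\ell-j-1}{j}.$$

In its dual form, the upper bound theorem (McMullen 1970) states that a $p$-dimensional polytope with at most $\ell$ facets has at most $U(\ell,p)$ vertices. We refer to Ziegler (1995) for this result and for cyclic polytopes.

**Proposition 1** *If (3) holds and $\dim\Theta=p\ge1$, then $\nu(f,\bar x)\le U(\ell,p)$. Moreover, $N(1)=N(2)=1$.*

*Proof* Since $\theta\cdot H(d)$ is linear in $\theta$, the vertices of $\Theta$ form a certificate. As $\Theta$ has at most $\ell$ facets, the first claim follows.

If $\ell\le2$ and $\Theta$ has more than one point, then $\ell=2$ and both gradients vanish. Thus, for some $\varepsilon>0$, the maximum of the two forms $H_k(d)-\varepsilon\|d\|^2$ is nonnegative on $\mathbb R^n$. By the lemma of Yuan (1990), some convex combination of these two forms is positive semidefinite. Its weights give a certificate with one element. □

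A map is called *quadratic* if its components are quadratic forms. Let $\mathbf 1:=(1,\dots,1)$. For a subspace $L\subseteq\mathbb R^\ell$ containing $\mathbf 1$, set

$$\Theta_L:=\{\theta\in L:\theta\ge0,\ \mathbf 1\cdot\theta=1\}.$$

We look for quadratic maps $Q:\mathbb R^q\to\mathbb R^\ell$ such that

$$\max_{\theta\in\Theta_L}\theta\cdot Q(y)\ge0\qquad\text{for all }y\in\mathbb R^q. \tag{4}$$

Lower bounds will come from directions no two of which can share a multiplier. This is the principle of the hiding sets of Kaibel and Weltge (2015).

**Lemma 1** *Let $Q$ satisfy (4) and take nonzero values $h^1,\dots,h^v$. Suppose that, for some $\kappa>0$, the sets $\{\theta\in\Theta_L:\theta\cdot h^i\ge-\kappa\}$ are pairwise disjoint. Then there is a problem (1) with $\ell-\dim L+q$ variables and objectives of degree at most two such that, at $\bar x=0$, we have $\Theta=\Theta_L$, the cone $D_\le(f,0)$ is a subspace, (3) holds and $\nu(f,0)\ge v$.*

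*Proof* Choose $y^i$ with $Q(y^i)=h^i$ and $\varepsilon>0$ with $\varepsilon\|y^i\|^2\le\kappa$ for all $i$. Define

$$f(w,y):=w+\tfrac12\big[Q(y)+\varepsilon\|y\|^2\mathbf 1\big],\qquad (w,y)\in L^\perp\times\mathbb R^q .$$

Then $\Theta=\Theta_L$. Since $w\le0$ and $\mathbf 1\cdot w=0$ force $w=0$, we have $D_\le(f,0)=\{0\}\times\mathbb R^q$. Hence (4) yields (3). Finally, $\theta\cdot H(0,y^i)\ge0$ implies $\theta\cdot h^i\ge-\kappa$, and a given $\theta\in\Theta$ satisfies this inequality for at most one index. □

The next lemma produces quadratic maps that take any number of prescribed values while preserving (4). A phenomenon of the same kind is known in real algebraic geometry: three quadrics can intersect in arbitrarily many connected components (Degtyarev et al. 2008).

Given $b\ge1$, let $\mathcal A$ be the space of the *arrow forms* on $\mathbb R^{b+1}$, namely

$$A(y)=\sum_{s=0}^b a_{ss}y_s^2+2\sum_{s=1}^b a_{0s}y_0y_s .$$

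**Lemma 2** *Let $W:L\to\mathcal A$, $\theta\mapsto W_\theta$, and $\Phi:\mathcal A\to L$ be linear maps, and let $h^1,\dots,h^v\in\mathbb R^\ell$. Suppose that*

*(a) $W_{\Phi(A)}=A$ for all $A\in\mathcal A$, and $\Phi(A)\ge0$ whenever $A$ is positive semidefinite;*

*(b) each cone $O_i:=\{\theta\in L:\theta_k>0\text{ for all }k,\ \theta\cdot h^i>0\}$ contains a point at which $W_\theta$ is positive definite and a point at which it is not positive semidefinite.*

*Then some quadratic map $Q:\mathbb R^{b+1+v}\to\mathbb R^\ell$ satisfies (4) and takes all the values $h^i$.*

*Proof* For $c,u\in\mathbb R^b$ put $A_{c,u}(y):=\sum_{s=1}^bc_s(y_s-u_sy_0)^2$. By completing squares, any positive semidefinite arrow form can be written as $A_{c,u}+\gamma y_0^2$ with $c\ge0$ and $\gamma\ge0$. It is singular exactly when $\gamma c_1\cdots c_b=0$. If $c_s=0$, the term $\gamma y_0^2$ can be approximated by $(\varepsilon y_s-\sqrt\gamma\,y_0)^2$. Therefore, each singular positive semidefinite arrow form is a limit of forms $A_{c,u}$ with all $c_s>0$.

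By (a) the map $W$ is onto, so $W(O_i)$ is open and convex. By (b) this set contains a singular positive semidefinite form. Hence there are $\theta^i\in O_i$, $c^i$ with positive components and $u^i$ such that $W_{\theta^i}=A_{c^i,u^i}$. By openness, we can take the vectors $u^i$ pairwise distinct. Set $y^i:=(1,u^i)$.

We claim that there is $M>0$ such that, for every unit vector $y$, some nonzero $\theta\in L\cap\mathbb R^\ell_+$ satisfies

$$W_\theta(y)=0\qquad\text{and}\qquad \theta\cdot h^i+M\,W_\theta(y^i)\ge0,\quad i=1,\dots,v. \tag{5}$$

Choose pairwise disjoint closed balls $B_i$ centred at $u^i$, so small that

$$\theta^i(u):=\theta^i+\Phi(A_{c^i,u}-A_{c^i,u^i})\in O_i\qquad\text{for all }u\in B_i .$$

Suppose first that $y$ is a multiple of $(1,u)$ with $u\in B_i$, and take $\theta=\theta^i(u)$. Then $W_\theta=A_{c^i,u}$ is positive semidefinite and vanishes at $y$. The $i$-th inequality in (5) holds for any $M>0$, because $\theta\in O_i$. For $i'\ne i$, the value $W_\theta(y^{i'})$ is bounded away from zero as $u$ ranges over $B_i$, while $\theta$ stays bounded. Thus (5) holds for all these $y$ when $M$ is large.

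The remaining unit vectors lie in a compact set that contains no multiple of any $y^i$. For such a vector $y$, take $\theta=\Phi(A^y)$, where

$$A^y(x):=\sum_{s=1}^b(y_0x_s-y_sx_0)^2 .$$

This form is positive semidefinite, vanishes at $y$ and is positive at every $y^i$. In particular $\theta\ge0$ and $\theta\ne0$. By continuity and compactness, (5) again holds for a uniform $M$. The claim follows.

Let $R:\mathbb R^{b+1}\to\mathbb R^\ell$ be a quadratic map with $\theta\cdot R(y)=W_\theta(y)$ for all $\theta\in L$. Define

$$Q(y,z):=-R(y)+\sum_{i=1}^v z_i^2\,\big[h^i+M\,R(y^i)\big].$$

Given $(y,z)$, apply the claim to a unit vector of which $y$ is a multiple. The resulting $\theta$ satisfies $\theta\cdot Q(y,z)\ge0$, which proves (4). Finally, $Q(\sqrt M\,y^i,e_i)=h^i$, where $e_i$ is the $i$-th unit vector. □

## 3 The exact number of multipliers

We apply Lemma 2 to the dual of a cyclic polytope, with one vector $h^i$ for each vertex. The map $W$ is built from a small family of facets that together contain all the vertices. Such a family is available in the following dimensions.

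**Definition 2** *An integer $p$ is admissible for $\ell$ if $3\le p\le\ell-2$ and either $p$ is odd or $5p\ge2\ell+6$.*

The parameter $J$ in the next statement is needed only in Section 4.

**Lemma 3** *Let $p$ be admissible for $\ell$, $v:=U(\ell,p)$ and $J\ge1$. There exist a subspace $L\subseteq\mathbb R^\ell$ of dimension $p+1$ containing $\mathbf 1$, a number $\rho>0$ and a quadratic map $Q:\mathbb R^q\to\mathbb R^\ell$ with $q\le p+v$ that satisfies (4) and takes nonzero values $h^1,\dots,h^v$ such that*

*(i) $\theta\cdot h^i\le\rho$ for all $\theta\in\Theta_L$ and all $i$;*

*(ii) the sets $\{\theta\in\Theta_L:\theta\cdot h^i\ge-J\rho\}$ are pairwise disjoint.*

*Proof* **Step 1: the polytope.** If $p$ is odd, let $b:=1$ and $\tau_1:=\ell-1$. If $p$ is even, let $b:=\lceil(\ell-p)/3\rceil$ and $\tau_s:=2s+1$ for $s=1,\dots,b$. In both cases admissibility gives

$$2b+1\le p\le\ell-b-1. \tag{6}$$

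For small $\delta>0$, consider the set of $\ell$ nodes

$$T:=\{1,2,\dots,\ell-b\}\cup\{\tau_1+\delta,\dots,\tau_b+\delta\}.$$

We call $\{\tau_s,\tau_s+\delta\}$ a *pair*, and we denote by $T_0$ the set formed by the node $1$ and the $b$ pairs.

Identify each polynomial $P$ of degree at most $p$ with the vector $(P(t))_{t\in T}$, and let $L$ be the space of these vectors. Write $\Sigma(P):=\sum_{t\in T}P(t)$.

The polynomials that are nonnegative on $T$ are the affine functions that are nonnegative on the cyclic polytope $\operatorname{conv}\{(t,t^2,\dots,t^p):t\in T\}$. Hence $\Theta_L$ has $v$ vertices. Each of them is a polynomial $V_Z$ with exactly $p$ simple roots, which form a subset $Z$ of $T$. By Gale's evenness condition, the sets $Z$ that occur depend only on the order of the nodes, so we can identify them for different values of $\delta$.

*Every $Z$ meets $T_0$.* Suppose not. If $p$ is odd, then $V_Z$ is positive at the first and the last node and has an odd number of simple roots between them, which is impossible. If $p$ is even, none of the nodes $2,4,\dots,2b$ is a root. Indeed, both neighbours of such a node lie in $T_0$, and $V_Z$ would have opposite signs at them. This leaves only $\ell-3b-1<p$ nodes for the roots, which is again impossible.

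**Step 2: the vectors $h^Z$.** By (6), a nonzero polynomial of degree at most $p$ cannot vanish at all the integer nodes. Hence, as $\delta\downarrow0$, the normalized polynomial $V_Z$ converges to a polynomial $V_Z^0$ of degree $p$, whose roots are the limits of the elements of $Z$.

The limits $V_Z^0$ are pairwise distinct, because $Z$ can be recovered from $V^0_Z$. This is clear for the nodes outside the pairs. A double root at $\tau_s$ means that the whole pair lies in $Z$. A simple root at $\tau_s$ comes from $\tau_s\in Z$ if the derivative there is positive, and from $\tau_s+\delta\in Z$ if it is negative, since $V_Z$ is positive at the other node of the pair.

Call a pair *full* if it is contained in $Z$. Let $E_ZP\in\mathbb R^{p+1}$ list $\Sigma(P)$ and the values of $P$ on $Z$, except that for a full pair the value $P(\tau_s+\delta)$ is replaced by $[P(\tau_s+\delta)-P(\tau_s)]/\delta$. As $\delta\downarrow0$, the linear map $E_Z$ converges. A polynomial in the kernel of the limit is a multiple of $V_Z^0$ by Hermite interpolation, and it is then zero by the normalization. So the limit is invertible, and $E_Z^{-1}$ converges as well.

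For $t\in Z$, set $\omega_t:=1/\delta$ if $t$ belongs to a full pair and $\omega_t:=1$ otherwise. Define $h^Z\in\mathbb R^\ell$ by

$$P\cdot h^Z=\rho\,\Sigma(P)-\sum_{t\in Z}\omega_tP(t).$$

Property (i) is clear, and $V_Z\cdot h^Z=\rho$. If $P\in\Theta_L$ and $P\cdot h^Z\ge-J\rho$, then every entry of $E_Z(P-V_Z)$ has absolute value at most $(J+1)\rho$. Thus $\|P-V_Z\|\le C(J+1)\rho$ in a fixed norm on polynomials, with $C$ independent of $\rho$ and of small $\delta$. Since the limits $V^0_Z$ are distinct, we can fix $\rho>0$ so that (ii) holds for all small $\delta$.

**Step 3: the maps $W$ and $\Phi$.** Let $\eta:=\delta^{2/3}$ and let $e_0,\dots,e_b$ be the unit vectors of $\mathbb R^{b+1}$. Attach to the nodes of $T_0$ the vectors

$$\xi_1:=e_0,\qquad \xi_{\tau_s}:=e_s-\eta e_0,\qquad \xi_{\tau_s+\delta}:=e_s+\eta e_0 .$$

There is a unique arrow form $W_P$ such that $W_P(\xi_t)=P(t)$ for all $t\in T_0$. Its coefficients are

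$$a_{00}=P(1),\qquad a_{0s}=\frac{P(\tau_s+\delta)-P(\tau_s)}{4\eta},\qquad a_{ss}=\frac{P(\tau_s)+P(\tau_s+\delta)}2-\eta^2P(1). \tag{7}$$

For each $t\in T_0$ there is $\pi_t\in L$ which is nonnegative on $T$, equals $1$ at $t$ and vanishes on the rest of $T_0$. To see this, note that $q_s(x):=(x-\tau_s)(x-\tau_s-\delta)$ is nonnegative on $T$. For $t=1$, normalize $\prod_sq_s$. If $\{t,t'\}$ is the $s$-th pair, normalize

$$(x-1)(x-t')^2\prod_{r\ne s}q_r(x).$$

The degrees do not exceed $2b+1\le p$. The map $\Phi(A):=\sum_{t\in T_0}A(\xi_t)\,\pi_t$ then satisfies condition (a) of Lemma 2.

It remains to check condition (b) for the cone $O_Z$ associated with $h^Z$.

**Step 4: a positive definite form.** Let $G$ be the polynomial with $\Sigma(G)=0$ and $G(t)=1/\omega_t$ for $t\in Z$. Since $E_ZG$ converges as $\delta\downarrow0$, so does $G$. Its limit $G^0$ equals $1$ at the simple roots of $V_Z^0$. We can therefore fix $\sigma\in(0,\rho/p)$ so small that $P^0:=V_Z^0+\sigma G^0$ is positive at all the integer nodes, except for those in full pairs.

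Put $P:=V_Z+\sigma G$. It equals $\sigma\delta$ on the full pairs, so it is positive on all of $T$ when $\delta$ is small. Moreover, $P\cdot h^Z=\rho-\sigma p>0$. Hence $P\in O_Z$.

By (7), $a_{00}\to P^0(1)>0$. For a full pair we have

$$a_{0s}=0,\qquad a_{ss}=\sigma\delta-\delta^{4/3}P(1),$$

and the latter is positive for small $\delta$. For any other pair we have

$$a_{0s}=O(\delta^{1/3}),\qquad a_{ss}\to P^0(\tau_s)>0 .$$

Thus $W_P$ is positive definite for small $\delta$. We now fix one $\delta$ that is small enough for all the sets $Z$.

**Step 5: a form that is not positive semidefinite.** It is enough to find $P\ge0$ with $P\cdot h^Z>0$ such that $W_P$ is not positive semidefinite, since adding a small positive constant to $P$ then gives a point of $O_Z$ with the same property.

If $W_{V_Z}$ is not positive semidefinite, take $P=V_Z$. Otherwise, pick $t\in Z\cap T_0$ by Step 1. The form $W_{V_Z}$ vanishes at $\xi_t$, hence so does its gradient.

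There is an arrow form that vanishes at $\xi_t$ with a nonzero gradient: take $y_0y_1$ if $\xi_t=e_0$, and $y_0(y_0\mp\eta y_s)$ if $\xi_t=e_s\pm\eta e_0$. This form is a linear combination of the forms $W_{\pi_{t'}}$ with $t'\in T_0\setminus\{t\}$. So one of these also has a nonzero gradient at $\xi_t$.

For that $t'$ and a small $\varepsilon>0$, let $P:=V_Z+\varepsilon\pi_{t'}$. Then $P\ge0$ and $P\cdot h^Z>0$. The form $W_P$ vanishes at $\xi_t$ while its gradient does not, so it is not positive semidefinite.

Lemma 2 now provides $Q$, with $q=b+1+v\le p+v$. □

Lemmas 1 and 3 show that Proposition 1 is sharp in every admissible dimension. This is so even when there is a multiplier with positive components and the descent directions form a subspace.

**Theorem 1** *Let $p$ be admissible for $\ell$. There is a problem (1), with $\ell$ objectives of degree at most two and at most $\ell+U(\ell,p)$ variables, such that (3) holds at $\bar x=0$, $\dim\Theta=p$ and*

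$$\nu(f,0)=U(\ell,p).$$

*Moreover, $\mathbf 1/\ell\in\Theta$ and $D_\le(f,0)$ is a subspace.*

*Proof* Apply Lemma 3 with $J=1$ and Lemma 1 with $\kappa=\rho$. Proposition 1 gives the opposite inequality. □

The admissible dimensions, together with Example 1, are enough to reach the maximum of $U(\ell,\cdot)$.

**Theorem 2** *For every $\ell\ge3$,*

$$N(\ell)=\max_{2\le p\le\ell-1}U(\ell,p).$$

*Consequently, with $\varphi=(1+\sqrt5)/2$,*

$$N(\ell)\sim\frac{5^{3/4}}{\sqrt{2\pi\ell}}\;\varphi^{\ell}\qquad\text{as }\ell\to\infty .$$

*Proof* The inequality $\le$ follows from Proposition 1, since a polytope of dimension at most one has at most two vertices.

For the converse, note that $U(\ell,2)=U(\ell,\ell-1)=\ell$. If the maximum equals $\ell$, it is attained by Example 1. Otherwise, every maximizer satisfies $3\le p\le\ell-2$, and by Theorem 1 we only have to find an admissible one. Odd maximizers are admissible, so let $p=2j$ be a maximizer, with $j\ge2$. We have

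$$\frac{U(\ell,2j+1)}{U(\ell,2j)}=\frac{2(\ell-2j)}{\ell}. \tag{8}$$

If $\ell\ge4j$, then $2j+1$ is a maximizer too. If $\ell\le4j-1$, then $\ell\le5j-3$, which means $5p\ge2\ell+6$.

For the asymptotic formula, observe that

$$\frac{U(\ell,2j+2)}{U(\ell,2j)}=\frac{(\ell-2j)(\ell-2j-1)}{(j+1)(\ell-j-1)} .$$

Hence the maximum over even dimensions is attained at $j=\alpha\ell+O(1)$, where $\alpha=(5-\sqrt5)/10>1/4$. There Stirling's formula gives

$$U(\ell,2j)\sim\frac{\varphi^\ell}{\sqrt{2\pi\ell\,\alpha(1-\alpha)(1-2\alpha)}},\qquad \alpha(1-\alpha)(1-2\alpha)=5^{-3/2}.$$

Odd dimensions do not give more when $\ell$ is large. Indeed, the ratio (8) is less than one for $j>\ell/4$, while for $j\le\ell/4$ it is at most two and $U(\ell,2j)$ is exponentially smaller than the maximum. □

The lower bounds in Example 1 and Lemma 1 use only the inequality $\theta\cdot H(d)\ge0$. Therefore, Theorems 1 and 2 remain true for the necessary form of the rule, in which the inequality in (3) is not strict.

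Theorem 1 does not cover the even dimensions $p\ge4$ with $5p<2\ell+6$. They play no role in Theorem 2, and we do not know whether Proposition 1 is sharp for them.

## 4 The number of variables

The problems in Theorem 1 have one variable for each multiplier, so one may suspect that the exponential growth is due to their size. The next result shows that it is not. Let $N(\ell,n)$ be defined as $N(\ell)$, but allowing at most $n$ variables.

**Theorem 3** *For every $\gamma\in(1,\varphi)$ there is an integer $C$ such that $N(\ell,C\ell)\ge\gamma^\ell$ for all large $\ell$. On the other hand, $N(\ell,n)=e^{o(\ell)}$ if $n=o(\ell)$.*

*Proof* By Theorem 2 and its proof, there are $\ell_0$ and an admissible $p$ for $\ell_0$ such that $v:=U(\ell_0,p)>\gamma^{\ell_0}$. Given $\ell\ge\ell_0$, let $J:=\lfloor\ell/\ell_0\rfloor$. Take $L$, $\rho$, $Q$ and $h^1,\dots,h^v$ from Lemma 3 for $\ell_0$, $p$ and $J$. The bound $q\le p+v$ does not depend on $J$. Define

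$$\hat L:=\{(\theta^1,\dots,\theta^J)\in L^J:\mathbf 1\cdot\theta^1=\dots=\mathbf 1\cdot\theta^J\},\qquad \hat Q(y^1,\dots,y^J):=(Q(y^1),\dots,Q(y^J)).$$

The elements of $\Theta_{\hat L}$ are the vectors $J^{-1}(\theta^1,\dots,\theta^J)$ with all $\theta^r\in\Theta_L$. Thus $\hat Q$ satisfies (4), and it takes all the $v^J$ values $(h^{i_1},\dots,h^{i_J})$. Suppose that

$$J^{-1}\sum_{r=1}^J\theta^r\cdot h^{i_r}\ge-\rho/J .$$

By (i), $\theta^r\cdot h^{i_r}\ge-J\rho$ for each $r$. By (ii), this determines $(i_1,\dots,i_J)$.

Lemma 1, with $\kappa=\rho/J$, therefore gives a problem with $J\ell_0$ objectives and at most $J(\ell_0+v)$ variables that needs at least $v^J$ multipliers. Repeating one objective does not change $\nu$, so we can raise the number of objectives to $\ell$. Since $v^J\ge\gamma^\ell$ for large $\ell$, the first claim follows.

For the second claim, a vertex of $\Theta$ is determined by its support, which has at most $n+1$ elements. Hence $N(\ell,n)\le\sum_{i\le n+1}\binom\ell i$, and this sum is $e^{o(\ell)}$ when $n=o(\ell)$. □

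## 5 The constrained case

Add to (1) twice continuously differentiable constraints $g_i(x)\le0$ and $\psi_j(x)=0$. Inactive inequalities can be dropped, so suppose that there are $m$ inequalities, all active at the feasible point $\bar x$.

The sufficient rule of Wang (1991), which is Theorem 3 in Bigi (2006), considers the nonzero $d\in D_\le(f,\bar x)$ with $\nabla g_i(\bar x)\cdot d\le0$ and $\nabla\psi_j(\bar x)\cdot d=0$ for all $i$ and $j$. For each of them it asks for a multiplier $(\theta,\lambda,\mu)$, with $\theta\ge0$ and $\lambda\ge0$, such that the function

$$\theta\cdot f+\lambda\cdot g+\mu\cdot\psi$$

has zero gradient at $\bar x$ and positive second derivative along $d$. Certificates for this rule are defined as before.

**Corollary 1** *Consider the problems that satisfy the above rule, with any number of variables and with equality constraints whose gradients at $\bar x$ are linearly independent.*

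*(a) With $\ell\ge1$ objectives and $m$ active inequalities, where $\ell+m\ge3$, the largest number of multipliers needed is $N(\ell+m)$.*

*(b) With one objective and $m\ge3$ active inequalities satisfying the Mangasarian–Fromovitz condition, the largest number of multipliers needed is $N(m)$.*

*Proof* (a) By linear independence, $\mu$ is a linear function of $(\theta,\lambda)$. Hence the multipliers with $\mathbf 1\cdot\theta+\mathbf 1\cdot\lambda=1$ form a polytope with at most $\ell+m$ facets. Its vertices are a certificate, and there are at most $N(\ell+m)$ of them by Theorem 2 and the upper bound theorem.

Conversely, take an unconstrained problem with $\ell+m$ objectives that attains $N(\ell+m)$ at the origin. Turn the last $m$ objectives into the constraints $f_k(x)-f_k(0)\le0$. This changes neither the directions nor the multipliers.

(b) The Mangasarian–Fromovitz condition excludes nonzero multipliers with $\theta=0$. So the multipliers with $\theta=1$ form a polytope with at most $m$ facets, which gives the upper bound.

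Conversely, let $f:\mathbb R^n\to\mathbb R^m$ attain $N(m)$ at the origin, with $f(0)=0$ and $\Theta\neq\emptyset$. Consider

$$\min\ t\quad\text{subject to}\quad f_i(x)-t\le0,\quad i=1,\dots,m .$$

The Mangasarian–Fromovitz condition holds at $(x,t)=(0,0)$. The multipliers with $\theta=1$ are the vectors $\lambda\in\Theta$, and the directions to be checked are the nonzero elements of $D_\le(f,0)\times\{0\}$. Therefore, the certificates of the two problems coincide. □
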